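\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf P}}
\newcommand{\E}{\operatorname{\mathsf E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem*{thA}{Theorem A}
\newtheorem*{thB}{Theorem B}
\newtheorem*{thC}{Theorem C}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Convex sets more stable than the ball]{Shifts of Gaussian measures: convex sets that are polynomially more stable than the ball}
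\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\tau_n$ be the supremum of all $t$ for which some symmetric convex set of standard Gaussian measure $1/2$ in $\R^n$ keeps at least half of its measure under every shift of length at most $t$. The Euclidean ball tolerates shifts of order $n^{1/4}$, and we show that this order is the largest possible among permutation-invariant sets. In general, however, $cn^{3/10}\le\tau_n\le Cn^{1/3}$. We also give a variational formula for $\tau_n$, valid up to universal constant factors; the exact exponent remains open. As a corollary, at each fixed level there is an admissible test for the mean of an $n$-variate normal distribution with known covariance whose Pitman efficiency relative to the $\chi^2$ test is $O(n^{-1/10})$ in all directions at once.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

By Anderson's theorem \cite{anderson}, a shift cannot increase the standard Gaussian measure $\ga_n(A)$ of a symmetric convex set $A\subseteq\R^n$. Pinelis \cite{pinelis} made this quantitative: if $\ga_n(A)>0$, $u$ is a unit vector, $h:=\sup_{z\in A}\ip zu$, and $t\ge0$, then
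\begin{equation}\label{eq:pin}
e^{-t^2/2}\le\frac{\ga_n(A+tu)}{\ga_n(A)}\le\frac{\Phi(t+h)-\Phi(t-h)}{\Phi(h)-\Phi(-h)}\le1.
\end{equation}
Slabs show that these bounds are exact when the direction $u$ is given. A slab ignores the shifts parallel to it, but it is very sensitive to the perpendicular ones.

Here we ask how slowly the measure can decrease in \emph{all directions at once}. For a symmetric convex set $A$ with $\ga_n(A)=1/2$, let
\begin{equation}\label{eq:tau}
\tau(A):=\max\{t\ge0\colon\ \ga_n(A+v)\ge1/4\ \text{ whenever }\|v\|\le t\},
\end{equation}
and let $\tau_n$ be the supremum of $\tau(A)$ over all such sets in $\R^n$. The obvious candidate for an extremal set is the Euclidean ball, for which $\tau(A)$ is of order $n^{1/4}$.

Statistics suggests the same answer. A test of the hypothesis that the mean of a Gaussian vector with a known covariance matrix is zero, against all alternatives, is admissible if and only if its acceptance region is convex up to a null set \cite{birnbaum,stein,matthes}. The ball corresponds to the $\chi^2$ test, which detects all shifts at the minimax rate $n^{1/4}$ \cite{ingster}. Since an admissible test cannot be improved everywhere, one expects it to be roughly as good as the $\chi^2$ test in at least one direction.

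We confirm this guess for sets that are invariant under permutations of the coordinates, a class studied by Marshall and Olkin \cite{mo74} that contains all $\ell_p$-balls. Our main result is that in general the guess is wrong by a power of the dimension:
\begin{equation}\label{eq:main}
c\,n^{3/10}\le\tau_n\le C\,n^{1/3}.
\end{equation}
Thus an admissible test may need polynomially more observations than the $\chi^2$ test in every direction. We have not been able to close the gap in \eqref{eq:main}, but we show that closing it is equivalent to a dimension-free problem about the fluctuations of norms of Gaussian vectors.

We are not aware of earlier work on $\tau_n$. It is well known that a test has appreciable power against bounded shifts in only a few orthogonal directions \cite{janssen}, and that particular convex tests are inefficient against particular alternatives \cite{schur2,kock,wei}. For recent work on the best test against a prescribed set of shifts, see \cite{apv}. The closest geometric work seems to be that of De, Nadimpalli and Servedio \cite{dns}, whose convex influence is, up to a constant factor, the second derivative of $\ga_n(A+tu)$ at $t=0$. This infinitesimal quantity does not determine $\tau(A)$: the cube has much smaller influences than the ball, yet it tolerates only shifts of order $\sqrt{\ln n}$. Our upper bound uses the link between the inradius and dilations that was exploited in \cite{dns}. Its division into near and distant supporting hyperplanes recalls the work of Ball \cite{ball} and Nazarov \cite{nazarov} on Gaussian surface area.

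The lower bound comes from a set of the form $\{z\in\R^n\colon\|\sum_iz_iW_i\|_\op\le1\}$, where the $W_i$ are random matrices of order about $n^{3/5}$. The operator-norm ball of $m\times m$ matrices has two useful features. Its large symmetry group makes it insensitive to all shifts of length up to about $\sqrt m$. It is also unusually insensitive to dilations, because the largest singular value has relative fluctuations of order $m^{-2/3}$, whereas those of the Euclidean norm are of order $m^{-1}$. We prove that a set with these two kinds of stability has a section of much lower dimension that is still stable under shifts. This step is modelled on Milman's proof of Dvoretzky's theorem \cite{milman}, applied to the convex set of all harmless shifts.

The following three known results will be used. They are due, respectively, to Pr\'ekopa \cite{prekopa}, to Borell \cite{borell} and Sudakov and Tsirelson \cite{st}, and to Johnstone \cite[Theorem~1.1]{johnstone}.

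\begin{thA}
Integrating a log-concave function over some of its variables gives a log-concave function of the other variables. In particular, for a convex set $A\subseteq\R^n$, the function $(\la,v)\mapsto\ga_n(\la A+v)$ is log concave on $(0,\infty)\times\R^n$.
\end{thA}

\begin{thB}
If $S\subseteq\R^n$ is closed, $\ga_n(S)\ge\Phi(a)$, and $r\ge0$, then $\ga_n(S+rB)\ge\Phi(a+r)$, where $B$ is the closed Euclidean unit ball.
\end{thB}

\begin{thC}
Let $G_m$ be an $m\times m$ matrix with independent standard normal entries. As $m\to\infty$, the random variable $(\|G_m\|_\op^2-4m)/(2^{4/3}m^{1/3})$ converges in distribution to the Tracy--Widom law, whose distribution function $F_1$ is continuous.
\end{thC}

\medskip
We use the following notation.
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm (for matrices, the Hilbert--Schmidt norm), $\ip\cdot\cdot$ is the corresponding inner product, and $\|\cdot\|_\op$ is the operator norm.
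\item $B$ is the closed Euclidean unit ball of the space at hand, and $\Phi$ is the standard normal distribution function.
\item Convex sets are taken to be closed, which does not affect their measure. A set $A$ is symmetric if $A=-A$.
\item $\K_n$ is the class of symmetric convex sets $A\subseteq\R^n$ with $\ga_n(A)=1/2$, and $\K:=\bigcup_{n\ge1}\K_n$.
\item A standard Gaussian vector or matrix has independent standard normal entries.
\item $c$ and $C$ are positive universal constants, which may change from line to line. Dependence on a parameter is shown by a subscript. We write $x\asymp y$ if $cx\le y\le Cx$.
\end{itemize}

\section{Statements of results}\label{results}

\subsection{Lower and upper bounds in the most sensitive direction}

\begin{theorem}\label{th:lower}
For each $p\in(0,1)$ and each $n$ there is a symmetric convex set $A\subseteq\R^n$ such that $\ga_n(A)=p$ and
\begin{equation*}
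\frac{\ga_n(A+v)}{\ga_n(A)}\ge1-C_p\,\frac{\|v\|}{n^{3/10}}\qquad\text{for all }v\in\R^n.
\end{equation*}
\end{theorem}

All proofs are in Section~\ref{proofs}. The bound in the opposite direction does not require symmetry.

\begin{theorem}\label{th:upper}
Let $A\subseteq\R^n$ be a convex set with $\ga_n(A)=\Phi(a)$, where $a\in\R$. Let $t>0$ and $\ka:=1-(1+t^2/n)^{-1/2}$. Then
\begin{equation*}
\min_{\|v\|\le t}\ga_n(A+v)\le2\,\Phi\Big(\frac{a-\ka t}{1+\ka}\Big).
\end{equation*}
\end{theorem}

Since $\frac14\min(1,t^2/n)\le\ka<1$, we have
\begin{equation}\label{eq:kappa}
\ka t\ge R/4\qquad\text{if }t=Rn^{1/3}\text{ and }R\ge1.
\end{equation}
So the two theorems, taken with $p=1/2$ and $a=0$, give the following.

\begin{corollary}\label{cor:tau}
For all $n$ we have $cn^{3/10}\le\tau_n\le Cn^{1/3}$.
\end{corollary}

Among permutation-invariant sets, the ball is extremal up to a constant factor. Moreover, a single direction serves all such sets.

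\begin{theorem}\label{th:perm}
For each $n\ge2$ there is a unit vector $u_*\in\R^n$ such that
\begin{equation*}
\big(1-\ga_n(A)\big)\,\ga_n(A+tu_*)\le C\,\frac{n^{1/4}}t
\end{equation*}
for all $t>0$ and all symmetric convex sets $A\subseteq\R^n$ that are invariant under permutations of the coordinates.
\end{theorem}

\subsection{Reduction of the dimension and a formula for $\tau_n$}

Let $K\in\K_D$. The function $\la\mapsto\ga_D(\la K)$ is log concave on $(0,\infty)$ and increases from $0$ to $1$. Hence there is a unique $\de(K)\in(0,1)$ such that
\begin{equation}\label{eq:delta}
\ga_D\big((1-\de(K))K\big)=1/4.
\end{equation}
In other words, $\de(K)$ is the relative gap between the median and the first quartile of the seminorm with unit ball $K$, evaluated at a standard Gaussian vector. It measures stability under dilations, just as $\tau(K)$ measures stability under shifts. For $n\ge1$, put
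\begin{equation*}
T_n(K):=\min\big(\tau(K),\sqrt{n\,\de(K)}\,\big).
\end{equation*}
The dimension of $K$ plays no role in the next theorem.

\begin{theorem}\label{th:reduce}
For each $K\in\K$, each $p\in(0,1)$, and each $n$ there is a symmetric convex set $A\subseteq\R^n$ such that $\ga_n(A)=p$ and
\begin{equation*}
\frac{\ga_n(A+v)}{\ga_n(A)}\ge1-C_p\,\frac{\|v\|}{T_n(K)}\qquad\text{for all }v\in\R^n.
\end{equation*}
\end{theorem}

For balls and cubes of any dimension, routine calculations give $\de(K)\asymp\tau(K)^{-2}$, so that $T_n(K)\le Cn^{1/4}$. The operator norm behaves differently.

\begin{proposition}\label{prop:op}
Let $K_m:=\{X\in\R^{m\times m}\colon\|X\|_\op\le\ell_m\}$, where $\ell_m$ is chosen so that $K_m\in\K_{m^2}$. Then
\begin{equation*}
\tau(K_m)\asymp m^{1/2}\qquad\text{and}\qquad\de(K_m)\asymp m^{-2/3}.
\end{equation*}
\end{proposition}

In its own dimension $m^2$, the set $K_m$ is thus no more stable under shifts than the ball, up to a constant factor. The gain appears only after the dimension is reduced to about $m^{5/3}$.

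Theorem~\ref{th:reduce} is exact in the following sense.

\begin{corollary}\label{cor:formula}\rule{0pt}{0pt}
\begin{enumerate}[(i)]
\item For all $n$ we have $\tau_n\asymp\sup_{K\in\K}T_n(K)$.
\item For each real $b>0$,
\begin{equation}\label{eq:equiv}
\sup_n\frac{\tau_n}{n^{1/(2+b)}}<\infty\quad\text{if and only if}\quad\sup_{K\in\K}\de(K)\,\tau(K)^b<\infty.
\end{equation}
\end{enumerate}
\end{corollary}

\begin{remark}
By Corollary~\ref{cor:tau}, the conditions in \eqref{eq:equiv} hold for $b\le1$ and fail for $b>4/3$. We do not know what happens for $1<b\le4/3$. For $b=1$, the second condition is a consequence of ordinary Gaussian concentration; see \eqref{eq:taudelta}. For $b>1$, it would say that every norm that is insensitive to shifts is superconcentrated, in the sense of \cite{chatterjee}, by a power of $\tau(K)$.
\end{remark}

\subsection{Hypothesis testing}

Let $Y$ be a Gaussian vector in $\R^n$ with mean $\mu$ and a known nonsingular covariance matrix $\Sigma$. Consider testing $\mu=0$ against $\mu\ne0$, and write $\|\mu\|_\Sigma:=\|\Sigma^{-1/2}\mu\|$.

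\begin{corollary}\label{cor:test}
Let $0<\alpha<\beta<1$.
\begin{enumerate}[(i)]
\item There is an admissible unbiased test of size $\alpha$ whose power at every $\mu$ is at most
\begin{equation*}
\alpha+C_\alpha\,\frac{\|\mu\|_\Sigma}{n^{3/10}}.
\end{equation*}
This test can be taken to be the Bayes test for a finitely supported prior.
\item Every admissible test of size $\alpha$ has power at least $\beta$ at some $\mu$ with $\|\mu\|_\Sigma\le C_{\alpha,\beta}\,n^{1/3}$.
\end{enumerate}
\end{corollary}

Averaging $N$ independent observations replaces $\Sigma$ by $\Sigma/N$. To reach power $\beta$ at $\mu$, the test in part (i) therefore needs $N\ge c_{\alpha,\beta}\,n^{3/5}/\|\mu\|_\Sigma^2$, while $N\ge C_{\alpha,\beta}\,n^{1/2}/\|\mu\|_\Sigma^2$ suffices for the $\chi^2$ test. So its Pitman efficiency relative to the $\chi^2$ test is at most $C_{\alpha,\beta}\,n^{-1/10}$, whatever the direction of $\mu$.

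\section{Proofs}\label{proofs}

We first prove Theorem~\ref{th:reduce} and Proposition~\ref{prop:op}, which together yield Theorem~\ref{th:lower}. Next come Theorem~\ref{th:upper} and Corollary~\ref{cor:formula}, and then Theorem~\ref{th:perm}. The section ends with the proof of Corollary~\ref{cor:test}.

Two simple facts will be used more than once.

\begin{remark}\label{rem:basic}
Let $A\subseteq\R^n$ be convex with $\ga_n(A)>0$.

(a) Suppose that $\ga_n(A+v)\ge e^{-b}\ga_n(A)$ whenever $\|v\|\le t$, where $b\ge1$ and $t>0$. Then
\begin{equation*}
\frac{\ga_n(A+v)}{\ga_n(A)}\ge1-\frac{b\|v\|}t\qquad\text{for all }v\in\R^n.
\end{equation*}
Indeed, for $\|v\|\le t$ the ratio is at least $e^{-b\|v\|/t}$ by Theorem~A, and for $\|v\|>t$ the right-hand side is negative.

(b) A random Gaussian shift amounts to a dilation. If $Z$ is a standard Gaussian vector in $\R^n$ and $s\ge0$, then
\begin{equation}\label{eq:dil}
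\E\ga_n(A+sZ)=\ga_n\big((1+s^2)^{-1/2}A\big).
\end{equation}
The median of a $\chi^2$ distribution is below its mean, so that $\P(\|Z\|\le\sqrt n)\ge1/2$. Hence
\begin{equation}\label{eq:avg}
\min_{\|v\|\le s\sqrt n}\ga_n(A+v)\le2\,\ga_n\big((1+s^2)^{-1/2}A\big).
\end{equation}
\end{remark}

The proof of Theorem~\ref{th:reduce} needs two lemmas. The first says that a random subspace samples a bounded function accurately; see \cite{kr} for results of this kind on the sphere. Its proof is Hoeffding's device for averages of sample means \cite[Section~5]{hoeffding}.

\begin{lemma}\label{lem:sample}
Let $G$ be a standard Gaussian $D\times l$ matrix, let $f\colon\R^D\to[0,1]$ be a Borel function, and let $F:=\int f(Gz)\,\ga_l(dz)$. Then $\P(F\le\E F-\eta)\le e^{-2l\eta^2}$ for all $\eta>0$.
\end{lemma}

\begin{proof}
Let $\theta_1,\dots,\theta_l$ be the columns of a Haar-distributed orthogonal $l\times l$ matrix. Let $R_1,\dots,R_l$ be independent copies of the length of a standard Gaussian vector in $\R^l$. Take $G$, $(\theta_i)$, and $(R_i)$ to be independent, and put
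\begin{equation*}
S:=\frac1l\sum_{i=1}^lf(R_i\,G\theta_i).
\end{equation*}
Each $R_i\theta_i$ has distribution $\ga_l$, so $F=\E(S\,|\,G)$. On the other hand, $G\theta_1,\dots,G\theta_l$ are independent standard Gaussian vectors. Thus $S$ is the mean of $l$ independent random variables with values in $[0,1]$. By Jensen's inequality and Hoeffding's lemma,
\begin{equation*}
\E e^{-x(F-\E F)}\le\E e^{-x(S-\E S)}\le e^{x^2/(8l)}\qquad\text{for }x>0.
\end{equation*}
It remains to apply Markov's inequality with $x=4l\eta$.
\end{proof}

\begin{lemma}\label{lem:section}
There is a universal constant $d_0$ with the following property. Let $d\ge d_0$ and $K\in\K_D$, and suppose that $T:=T_d(K)\ge12$. Then there is a linear map $M\colon\R^d\to\R^D$ such that the set $A:=\{z\in\R^d\colon Mz\in K\}$ satisfies
\begin{equation*}
\ga_d(A)\le\frac9{10}\qquad\text{and}\qquad\ga_d(A+v)\ge\frac1{50}\quad\text{whenever }\|v\|\le\frac T{1200}.
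\end{equation*}
\end{lemma}

\begin{proof}
Let $M:=G/\sqrt d$, where $G$ is a standard Gaussian $D\times d$ matrix. The set $A$ is symmetric and convex, and we show that it has the stated properties with positive probability. Write $\tau:=\tau(K)$ and $\de:=\de(K)$, and let $Z$ be a standard Gaussian vector in $\R^D$.

\emph{Step 1: the set of harmless shifts.} Let
\begin{equation*}
V:=\{y\in\R^D\colon\ga_D(K+y)\ge1/8\}.
\end{equation*}
This set is closed and symmetric, it contains $\tau B$, and it is convex by Theorem~A. Define $s>0$ by $(1+s^2)^{-1/2}=1-\de$, so that $s^2\ge\de$. By \eqref{eq:pin}, $\ga_D(K+y)\le1/2$ for all $y$. Hence, by \eqref{eq:delta} and \eqref{eq:dil},
\begin{equation*}
\frac14=\E\ga_D(K+sZ)\le\frac18+\frac38\,\P(sZ\in V).
\end{equation*}
Thus $\ga_D(s^{-1}V)\ge1/3>\Phi(-1)$. By Theorem~B, the set $s^{-1}V+(1+\sqrt d)B$ has measure at least $\Phi(\sqrt d)\ge1-e^{-d/2}$. Since $s^{-1}\le\sqrt d/T$ and $\tau\ge T$, this set is contained in
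\begin{equation*}
\Big(\frac1s+\frac{2\sqrt d}\tau\Big)V\subseteq\frac{3\sqrt d}T\,V.
\end{equation*}
For a unit vector $u\in\R^d$, the vector $Gu$ has distribution $\ga_D$. Therefore
\begin{equation}\label{eq:Mu}
\P\Big(Mu\notin\frac3T\,V\Big)\le e^{-d/2}.
\end{equation}

\emph{Step 2: one direction.} Fix a unit vector $u\in\R^d$, and let $t:=T/12\ge1$. Condition on $Mu=y_0$, where $y_0\in(3/T)V$. The restriction of $G$ to $u^\perp$ is independent of $Mu$, so it is still a standard Gaussian $D\times(d-1)$ matrix. Let $\xi$ be a standard normal random variable. Splitting a Gaussian vector in $\R^d$ into its components along $u$ and in $u^\perp$, we get
\begin{equation*}
\ga_d(A-tu)=\int_{u^\perp}f(Gz)\,\ga_{d-1}(dz),\qquad f(y):=\P\Big((t+\xi)y_0+\frac y{\sqrt d}\in K\Big).
\end{equation*}
The conditional mean of this integral is $\P\big((t+\xi)y_0+\rho Z\in K\big)$. Here $\xi,\rho,Z$ are independent, $\rho\ge0$, and $d\rho^2$ has the $\chi^2$ distribution with $d-1$ degrees of freedom.

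Fix values of $\xi$ and $\rho$ with $|\xi|\le1$ and $1/2\le\rho\le1$. Then $|t+\xi|/\rho\le4t=T/3$, so the vector $y_1:=(t+\xi)y_0/\rho$ lies in $V$. Since $\rho K\subseteq K$,
\begin{equation*}
\P\big(\rho(y_1+Z)\in K\big)\ge\P(y_1+Z\in K)\ge1/8.
\end{equation*}
We have $\P(|\xi|\le1)>0.68$, and $\P(1/2\le\rho\le1)\to1/2$ as $d\to\infty$. As $0.68/16>1/25$, the conditional mean is at least $1/25$ when $d_0$ is large enough. Now Lemma~\ref{lem:sample} with $\eta=1/50$, together with \eqref{eq:Mu}, gives
\begin{equation}\label{eq:one}
\P\Big(\ga_d(A-tu)<\frac1{50}\Big)\le e^{-d/2}+e^{-(d-1)/1250}.
\end{equation}

\emph{Step 3: all directions.} Bound \eqref{eq:one} is too weak for a union bound over a net of the whole sphere, but convexity allows us to use far fewer points. Split the coordinates of $\R^d$ into $2500$ blocks, each of size at most $d/2500+1$. In the unit sphere of each of the corresponding coordinate subspaces, choose a $\frac12$-net with at most $5^{d/2500+1}$ points. Let $\mathcal U$ be the union of these nets.

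Every $x\in\R^d$ has a block of norm at least $\|x\|/50$, whence $\max_{u\in\mathcal U}\ip ux\ge\|x\|/100$. So the convex hull of $\mathcal U$ contains $\frac1{100}B$.

Since $(\ln5)/2500<1/1250$, it follows from \eqref{eq:one} that, for $d_0$ large enough, the event
\begin{equation}\label{eq:event}
\ga_d(A-tu)\ge\frac1{50}\qquad\text{for all }u\in\mathcal U
\end{equation}
has probability at least $9/10$. By Theorem~A, the set $\{v\colon\ga_d(A-v)\ge1/50\}$ is convex. So, on the event \eqref{eq:event}, it contains $\frac t{100}B=\frac T{1200}B$.

\emph{Step 4: the measure of $A$.} We have $\E\ga_d(A)=\P(\rho'Z\in K)$, where $\rho'\ge0$ is independent of $Z$ and $d\rho'^2$ has the $\chi^2$ distribution with $d$ degrees of freedom. Hence
\begin{equation*}
\E\ga_d(A)\le\P(\rho'<1)+\tfrac12\P(\rho'\ge1).
\end{equation*}
The right-hand side tends to $3/4$, so it is at most $4/5$ for $d_0$ large enough. By Markov's inequality, $\P(\ga_d(A)\le9/10)\ge1/9$. Since $1/9+9/10>1$, this event intersects the event \eqref{eq:event}. None of the requirements on $d_0$ involved $K$ or $D$.
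\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reduce}]
Let $k$ be the least natural number with $(9/10)^k\le p$, and put $T_*:=\sqrt{2k\max(d_0,144)}$.

If $T_n(K)\le T_*$, take any symmetric convex set of measure $p$. By \eqref{eq:pin}, the ratio in question is at least $e^{-\|v\|^2/2}\ge1-\|v\|\ge1-T_*\|v\|/T_n(K)$.

Now let $T_n(K)>T_*$. Then $n>T_*^2$, because $\de(K)<1$. So $d:=\lfloor n/k\rfloor$ satisfies
\begin{equation*}
d\ge\frac n{2k}\ge d_0\qquad\text{and}\qquad T_d(K)\ge\frac{T_n(K)}{\sqrt{2k}}\ge12.
\end{equation*}
Let $A_0\subseteq\R^d$ be the set given by Lemma~\ref{lem:section}, and let $A_1:=A_0^k\times\R^{n-kd}$. Then $0<\ga_n(A_1)\le p$ and
\begin{equation*}
\ga_n(A_1+v)\ge50^{-k}\qquad\text{whenever }\|v\|\le\frac{T_n(K)}{1200\sqrt{2k}}.
\end{equation*}
Choose $\la\ge1$ so that $A:=\la A_1$ has measure $p$. Since $A\supseteq A_1$, the last display holds for $A$ as well. Remark~\ref{rem:basic}(a), with $b=k\ln50$, completes the proof.
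\end{proof}

In the next proof, the lower bound on $\tau(K_m)$ is a second-moment calculation of the kind familiar from spiked matrix models; cf.\ \cite{mrz}. The comparison of orthogonal matrices with Gaussian ones is also classical; cf.\ \cite{mp}.

\begin{proof}[Proof of Proposition~\ref{prop:op}]
Write $\ga:=\ga_{m^2}$. Let $x_m<y_m$ be the first quartile and the median of the random variable in Theorem~C. Since $F_1$ is continuous, the distribution functions converge uniformly, so that $F_1(x_m)\to1/4$ and $F_1(y_m)\to1/2$. Hence $x_m$ and $y_m$ are bounded, and $y_m-x_m\asymp1$. It follows that $\ell_m^2\asymp m$ and
\begin{equation*}
\de(K_m)\asymp1-(1-\de(K_m))^2=\frac{2^{4/3}m^{1/3}(y_m-x_m)}{\ell_m^2}\asymp m^{-2/3}.
\end{equation*}
Also, $K_m$ lies in the half-space $\{X\colon X_{11}\le\ell_m\}$, whence $\tau(K_m)\le\ell_m+1\le C\sqrt m$.

It remains to show that $\ga(K_m-H)\ge1/4$ for every $m\times m$ matrix $H$ with $\|H\|^2\le m/5$. Both $K_m$ and $\ga$ are invariant under left and right multiplication by orthogonal matrices. So we may assume that $H$ is diagonal, with entries $h_1,\dots,h_m$. Let $U$ and $U'$ be independent Haar-distributed orthogonal matrices. The same invariance gives
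\begin{equation*}
\ga(K_m-H)=\int_{K_m}L\,d\ga,\qquad L(X):=\E\exp\big(\ip{UHU'}X-\|H\|^2/2\big).
\end{equation*}
Here $\int L\,d\ga=1$. Writing $L^2$ with two independent copies of $(U,U')$ and integrating in $X$, we get
\begin{equation}\label{eq:second}
\int L^2\,d\ga=\E\exp\ip{UHU'}H=\E\exp\sum_{i,j}h_ih_jU_{ij}U'_{ji}.
\end{equation}

We may realize $U$ through the polar decomposition $G=U|G|$ of a standard Gaussian $m\times m$ matrix, where $|G|:=(G^{\mathsf T}G)^{1/2}$ is independent of $U$. Realize $U'$ in the same way from an independent copy $G'$ of $G$. By invariance, $\E|G|=\la I_m$ for some $\la>0$, so that $\E(G\,|\,U)=\la U$. We have $\E\tr|G|^2=m^2$ and $\E\tr|G|^4=2m^3+m^2\le3m^3$. So H\"older's inequality gives $m^2\le(m\la)^{2/3}(3m^3)^{1/3}$, that is, $\la^2\ge m/3$.

Apply Jensen's inequality in \eqref{eq:second}, conditionally on $(U,U')$. Since $\|H\|^2/\la^2\le3/5$,
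\begin{align*}
\int L^2\,d\ga&\le\E\exp\sum_{i,j}\frac{h_ih_j}{\la^2}\,G_{ij}G'_{ji}
=\prod_{i,j}\Big(1-\frac{h_i^2h_j^2}{\la^4}\Big)^{-1/2}\\
&\le\Big(1-\frac{\|H\|^4}{\la^4}\Big)^{-1/2}\le\frac54.
\end{align*}
Finally, by the Cauchy--Schwarz inequality,
\begin{equation*}
\Big|\ga(K_m-H)-\frac12\Big|=\Big|\int\Big(\mathbf 1_{K_m}-\frac12\Big)(L-1)\,d\ga\Big|\le\frac12\Big(\frac54-1\Big)^{1/2}=\frac14.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $m:=\lceil n^{3/5}\rceil$. By Proposition~\ref{prop:op},
\begin{equation*}
T_n(K_m)\asymp\min\big(m^{1/2},\,n^{1/2}m^{-1/3}\big)\asymp n^{3/10}.
\end{equation*}
Now apply Theorem~\ref{th:reduce} with $K=K_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $r:=(a+t)/(1+\ka)$, so that
\begin{equation*}
r-t=a-\ka r=\frac{a-\ka t}{1+\ka}.
\end{equation*}
If $r\le0$, this number is at least $a$, and the shift $v=0$ suffices. So let $r>0$.

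If $A$ does not contain $rB$, then $A\subseteq\{z\colon\ip zu\le r\}$ for some unit vector $u$. In this case $\ga_n(A-tu)\le\Phi(r-t)$.

If $A$ contains $rB$, then $(1-\ka)A+\ka rB\subseteq A$ by convexity. Theorem~B then gives $\ga_n((1-\ka)A)\le\Phi(a-\ka r)$, and it remains to use \eqref{eq:avg} with $s=t/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:formula}]
(i) Theorem~\ref{th:reduce} with $p=1/2$ shows that $\tau_n\ge cT_n(K)$ for all $K\in\K$. For the reverse inequality, take $A\in\K_n$ and write $\tau:=\tau(A)$ and $\de:=\de(A)$. It suffices to show that $\tau\le30\sqrt{n\de}$, since then $\tau\le30\,T_n(A)$.

Let $r$ be the largest number with $rB\subseteq A$. Then $A$ lies in a half-space $\{z\colon\ip zu\le r\}$ with $\|u\|=1$. So $1/4\le\Phi(r-\tau)$, and hence $\tau\le r+1$. Also, $(1-\de)A+\de rB\subseteq A$ and $1/4>\Phi(-1)$, so Theorem~B gives $\de r\le1$. Thus
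\begin{equation}\label{eq:taudelta}
\de\tau\le2.
\end{equation}
If $\de>1/6$, then $\tau<12<30\sqrt{n\de}$.

If $\de\le1/6$, define $s>0$ by $(1+s^2)^{-1/2}=1-3\de$, so that $s^2\le18\de$. By Theorem~A and \eqref{eq:delta}, $\ga_n((1-3\de)A)\le1/16$. By \eqref{eq:avg}, some shift of length at most $\sqrt{18n\de}$ leaves $A$ with measure at most $1/8$. Hence $\tau\le\sqrt{18n\de}$.

(ii) We have $T_n(K)^{2+b}\le n\,\de(K)\tau(K)^b$. So, by part (i), the second condition in \eqref{eq:equiv} implies the first. Conversely, assume the first condition, and take $K\in\K$. Write $\tau:=\tau(K)$ and $\de:=\de(K)$. By \eqref{eq:pin}, $\tau>1$, so $n:=\lceil\tau^2/\de\rceil\le2\tau^2/\de$. Then, by part (i),
\begin{equation*}
\tau=T_n(K)\le C\tau_n\le C_b\,(\tau^2/\de)^{1/(2+b)},
\end{equation*}
which means that $\de\tau^b\le C_b^{2+b}$.
\end{proof}

We turn to Theorem~\ref{th:perm}. Let $n\ge2$ and $q:=\lfloor\sqrt{n/2}\rfloor$, so that $2\le2q\le n\le9q^2$. Put
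\begin{gather*}
w_i:=1+\ln(q/i)\quad(1\le i\le q),\qquad \mathbf e:=n^{-1/2}(1,\dots,1),\\
w:=(w_1,\dots,w_q,-w_1,\dots,-w_q,0,\dots,0)\in\R^n.
\end{gather*}
Then $w\perp\mathbf e$ and
\begin{equation}\label{eq:w}
\|w+\mathbf e\|^2\le2q\int_0^1(1-\ln x)^2\,dx+1=10q+1\le11\sqrt n.
\end{equation}

Write $z\prec y$ if $z$ is a convex combination of the vectors obtained from $y$ by permuting coordinates. By the theorems of Hardy--Littlewood--P\'olya and Rado (see \cite{moa}), $z\prec y$ if and only if $\sum_iz_i=\sum_iy_i$ and $\sum_i(z_i-x)_+\le\sum_i(y_i-x)_+$ for all real $x$. This relation is unchanged when the same multiple of $\mathbf e$ is added to $z$ and $y$.

\begin{lemma}\label{lem:major}
Let $X$ and $X'$ be independent standard Gaussian vectors in the hyperplane $\mathbf e^\perp$. Then $\P(X'\not\prec X+\la w)\le C/\la$ for all $\la>0$.
\end{lemma}

\begin{proof}
We may assume that $\la\ge1$. Let $\xi$ be a standard normal random variable independent of $(X,X')$, and put
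\begin{equation*}
Z:=X+\xi\mathbf e,\qquad Z':=X'+\xi\mathbf e,\qquad Y:=Z+\la w.
\end{equation*}
Each of $Z$ and $Z'$ has distribution $\ga_n$, and $\sum_iY_i=\sum_iZ_i'$. We claim that, with probability at least $1-C/\la$,
\begin{equation}\label{eq:hinge}
\sum_i(Z'_i-x)_+\le\sum_i(Y_i-x)_+\qquad\text{for all }x\ge0.
\end{equation}
Since $-w$ is a permutation of $w$, the claim applies equally to $-Z'$ and $-Y$. Together with the equality of the sums, this gives \eqref{eq:hinge} for negative $x$ as well. So the claim implies the lemma.

Let $N'(y):=\#\{i\colon Z_i'>y\}$ and $N(y):=\#\{i>2q\colon Z_i>y\}$. Define
\begin{gather*}
\Lambda_1:=\frac1q\int_0^\infty e^y\,|N'(y)-N(y)|\,dy,\\
\Lambda_2:=\max_{k\le q}\frac{|Z_1+\dots+Z_k|}k,\qquad
\Lambda_3:=\frac{\max_i|Z'_i|}{w_1}.
\end{gather*}
The counts $N'(y)$ and $N(y)$ are binomial with success probability $\pi:=1-\Phi(y)$. So, for $y\ge0$,
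\begin{equation*}
\E|N'(y)-N(y)|\le2q\pi+2\sqrt{n\pi}\le8q\,e^{-y^2/4},
\end{equation*}
whence $\E\Lambda_1\le C$. Doob's inequality for the reversed martingale of sample means gives $\E\Lambda_2\le2$. Also, $\E\Lambda_3\le\sqrt{2\ln(2n)}/(1+\ln q)\le C$. By Markov's inequality, it is therefore enough to prove \eqref{eq:hinge} on the event $\Lambda_1+\Lambda_2+\Lambda_3\le\la/4$.

If $x>\Lambda_3w_1$, the left-hand side of \eqref{eq:hinge} vanishes. So let $0\le x\le\Lambda_3w_1$. Since $Y_i=Z_i$ for $i>2q$,
\begin{equation*}
\sum_i(Z_i'-x)_+-\sum_{i>2q}(Y_i-x)_+=\int_x^\infty\big(N'(y)-N(y)\big)\,dy\le qe^{-x}\Lambda_1.
\end{equation*}
Thus it suffices to check that
\begin{equation}\label{eq:gain}
\sum_{i\le q}(Y_i-x)_+\ge qe^{-x}\Lambda_1.
\end{equation}

If $x\le\ln q$, let $k:=\lceil qe^{-x}\rceil$. Then $k\le q$ and $k\le2qe^{-x}$, so that $w_k\ge x+1-\ln2\ge x+1/4$. Hence
\begin{equation*}
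\sum_{i\le k}(Y_i-x)\ge k(\la w_k-x-\Lambda_2)\ge k(\la/4-\Lambda_2)\ge qe^{-x}\Lambda_1.
\end{equation*}
If $x>\ln q$, then, as $w_1\ge1$,
\begin{equation*}
Y_1-x\ge(\la-\Lambda_3)w_1-\Lambda_2\ge\Lambda_1\ge qe^{-x}\Lambda_1.
\end{equation*}
In either case \eqref{eq:gain} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:perm}]
Let $u_*:=(w+\mathbf e)/\|w+\mathbf e\|$ and $\la:=t/\|w+\mathbf e\|$. With $X$ and $X'$ as in Lemma~\ref{lem:major}, put
\begin{equation*}
g(x):=\P(X+\la w+x\mathbf e\in A),\qquad h(x):=\P(X'+x\mathbf e\in A)
\end{equation*}
for real $x$. The set $A$ is convex and permutation invariant. So, on the event $X'\prec X+\la w$, the first of these two inclusions implies the second. By independence and Lemma~\ref{lem:major},
\begin{equation}\label{eq:gh}
g(x)\big(1-h(x)\big)\le C/\la\qquad\text{for all real }x.
\end{equation}

The function $h$ is even and, by Theorem~A, log concave. So $h(x)$ is nonincreasing in $|x|$. Let $\xi$ and $\xi'$ be independent standard normal random variables. Then
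\begin{equation*}
1-\ga_n(A)=\E\big(1-h(\xi')\big)\le1-h(x)+\P(|\xi'|>|x|).
\end{equation*}
Multiply this by $g(x)$, use \eqref{eq:gh}, substitute $x=\xi+\la$, and take expectations. Since $\E g(\xi+\la)=\ga_n(A-tu_*)=\ga_n(A+tu_*)$, we obtain
\begin{equation*}
\big(1-\ga_n(A)\big)\ga_n(A+tu_*)\le\frac C\la+\P(|\xi|+|\xi'|>\la)\le\frac{C+2}\la.
\end{equation*}
The theorem now follows from \eqref{eq:w}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Replacing $Y$ by $\Sigma^{-1/2}Y$, we may assume that $\Sigma=I_n$. The power at $\mu$ of the test with acceptance region $A$ is then $1-\ga_n(A-\mu)$. As recalled in Section~\ref{intro}, the admissible tests are those with convex acceptance regions. So part (ii) follows from Theorem~\ref{th:upper} and \eqref{eq:kappa}.

For part (i), let $p:=(1-\alpha)/2$. Theorem~\ref{th:lower} gives a symmetric convex set $A_0$ with $\ga_n(A_0)=p$ and
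\begin{equation*}
\ga_n(A_0+v)\ge p/2\qquad\text{whenever }\|v\|\le t:=\frac{n^{3/10}}{2C_p}.
\end{equation*}
Let $A\supseteq A_0$ be any symmetric convex set with $\ga_n(A)=2p=1-\alpha$. The corresponding test has size $\alpha$, is admissible, and is unbiased by \eqref{eq:pin}. By Remark~\ref{rem:basic}(a) with $b=\ln4$, its power at $\mu$ is at most $\alpha+(\ln4)\|\mu\|/t$.

It remains to choose $A$ so that the test is a Bayes test. The set $A_0$ is the intersection of a sequence of slabs $\{z\colon|\ip{a_j}z|\le1\}$ with $a_j\ne0$. For some $J$, the intersection $S$ of the first $J$ of them has measure less than $2p$. For $\theta>0$, let
\begin{equation*}
f_\theta(z):=\sum_{j\le J}\cosh\big(\theta\ip{a_j}z\big).
\end{equation*}
Then
\begin{equation*}
A_0\subseteq S\subseteq\{f_\theta\le J\cosh\theta\}\subseteq\Big(1+\frac{\ln(2J)}\theta\Big)S.
\end{equation*}
Fix $\theta$ so large that the last set has measure less than $2p$. The function $f_\theta$ is analytic and nonconstant, so its level sets are null. Hence there is $y\ge J\cosh\theta$ for which the symmetric convex set $A:=\{f_\theta\le y\}$ has measure $2p$. Finally, $f_\theta$ is proportional to the likelihood ratio of the prior that gives the points $\pm\theta a_j$ weights proportional to $\exp(\theta^2\|a_j\|^2/2)$. With a suitable prior mass at $\mu=0$, the set $A$ is therefore the acceptance region of a Bayes test.
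\end{proof}

\end{document}
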